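# A Decidable Privacy Trichotomy for Complete Output-Distinct DiP Automata with Generalized Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

DiP automata model online algorithms that perturb a stream of query answers and compare the results with stored values. Chadha, Sistla, Viswanathan and Bhusal showed that, with Laplace noise, an output-distinct and strongly feasible automaton is differentially private exactly when it is *well-formed*. We extend their theorem to noise with density proportional to $\exp(-|x|^p)$, for every $p\ge1$, and we remove strong feasibility. Privacy is measured by a normalized Rényi divergence, whose boundedness means pure differential privacy for $p=1$ and zero-concentrated differential privacy for $p=2$. Suppose the automaton is output-distinct and complete, that is, it never blocks outside a halting state. Then at every fixed noise level its privacy cost on streams of length $n$ is $O(1)$, $\Theta((\log n)^{1-1/p})$ or $\Theta(n)$. We characterize each case graph-theoretically, and show that deciding which case holds is PSPACE-complete.

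## 1 Introduction

Differential privacy [8] limits what the output of an algorithm can reveal about one individual. Privacy proofs are easy to get wrong, as the many incorrect variants of the sparse vector technique show [9, 13]. Automatic verification is undecidable in general [1], so it is natural to look for expressive classes of algorithms on which it can be done.

For online algorithms, which read a stream of unbounded length, one such class is given by DiP automata (DiPA). Chadha, Sistla and Viswanathan [5] introduced them with one storage variable. Chadha, Sistla, Viswanathan and Bhusal [6] allowed any finite number of variables. They proved that an automaton is private if it avoids four kinds of cycles and paths, in which case it is called well-formed. They proved the converse under two assumptions, output distinction and strong feasibility, and showed that the resulting decision problem is PSPACE-complete.

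These results depend on the noise being Laplace. Shifting a Laplace sample by a bounded amount has bounded cost, wherever the sample lies. The cost of shifting a Gaussian sample grows with its size, and a long stream contains large samples. For Gaussian noise there are analyses of particular algorithms [11, 17] and a verification procedure for loop-free programs on finite domains [3]. We know of no earlier decision procedure for unbounded streams.

**Contributions.** We consider noise with density proportional to $\exp(-|x|^p)$, for $p\ge1$. The *weight* $\mathfrak D(n,\epsilon)$ of an automaton is its largest normalized Rényi divergence on adjacent streams of length at most $n$, where the noise scale is proportional to $1/\epsilon$. For $p=1$, bounded weight means $O(\epsilon)$-differential privacy. For $p=2$, the number $\mathfrak D(n,\epsilon)\epsilon^2$ is exactly the optimal parameter of zero-concentrated differential privacy (zCDP).

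We identify one new obstruction, the *open cycle*. This is a loop that makes comparisons but never traps a query between two samples drawn independently of the input. For complete, output-distinct automata and fixed $\epsilon$, the weight is as follows.

| Automaton | Laplace | Gaussian | General $p>1$ |
|---|---|---|---|
| well-formed, no open cycle | $O(1)$ | $O(1)$ | $O(1)$ |
| well-formed, with an open cycle | $O(1)$ | $\Theta(\sqrt{\log n})$ | $\Theta((\log n)^{1-1/p})$ |
| not well-formed | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |

The first and last rows are uniform in $\epsilon$. Deciding the row is PSPACE-complete, and takes polynomial time for a fixed number of variables. In the middle row, for $p>1$, we also determine the optimal approximate-privacy guarantee up to constant factors.

The case $p=1$ strengthens the characterization in [6] in its original setting, where completeness is not assumed. The necessity proof there requires strong feasibility and finds violations for sufficiently large $\epsilon$. We show that every output-distinct automaton that is not well-formed has privacy loss $\Omega(n\epsilon)$, for every $\epsilon$ (Corollary 7).

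**Organization.** Sections 2 and 3 define the privacy notions and the automata. Section 4 introduces open cycles and states the main theorem. Section 5 gives the upper bounds and Section 6 the lower bounds. Sections 7–9 contain related work, a discussion of the assumptions, and conclusions. Complete proofs are in the appendices.

## 2 Preliminaries

**Sequences.** Positions are numbered from $0$, and $\rho[i:j]$ consists of positions $i,\dots,j-1$ of $\rho$. Two real sequences $\sigma,\sigma'$ are *adjacent* if they have equal length and $|\sigma_j-\sigma'_j|\le1$ for all $j$. Logarithms are natural.

**Generalized Gaussian distribution.** Fix a real $p\ge1$. A *noise variable* $\xi$ has density $e^{-|x|^p}/Z$, where $Z=2\Gamma(1+1/p)\le2$. It is Laplace for $p=1$ and Gaussian for $p=2$; see [12] for the use of this family in privacy. Put $T(x)=\Pr[|\xi|>x]$. For $x,y\ge0$,
$$
e^{-(x+1)^p}\le T(x)\le e^{-x^p},\qquad T(x+y)\le e^{-yx^{p-1}}\,T(x). \tag{1}
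$$
The first inequality comes from integrating over $[x,x+1]$. The second uses $(x+u)^p\ge x^p+u^p$ for $u\ge0$. The third uses $(u+y)^p\ge u^p+yx^{p-1}$ for $u\ge x$.

**Differential privacy.** Let $P_\sigma$ be the output distribution of an algorithm on input $\sigma$. The algorithm is *$(\eta,\delta)$-differentially private* if $P_\sigma(S)\le e^\eta P_{\sigma'}(S)+\delta$ for all adjacent $\sigma,\sigma'$ and all events $S$ [7]. Pure privacy is the case $\delta=0$.

The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log \mathbb E_P\big[(dP/dQ)^{\alpha-1}\big].$$
It is nondecreasing in $\alpha$, additive over product distributions, and does not increase under post-processing. As $\alpha\to\infty$ it tends to $\log\sup_S P(S)/Q(S)$ [14, 15]. Post-processing to the indicator of an event $E$ gives
$$
D_\alpha(P\|Q)\ \ge\ \log\frac{P(E)}{Q(E)}+\frac{\log P(E)}{\alpha-1}. \tag{2}
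$$

We normalize divergences by
$$\psi(\alpha,\epsilon)=\alpha\epsilon^2(1+\alpha\epsilon)^{p-2}.$$
Releasing one query answer with noise $\xi/\epsilon$ has divergence $O(\psi)$ (Appendix A.4). Consider the requirement that $D_\alpha(P_\sigma\|P_{\sigma'})\le\mathfrak D\,\psi(\alpha,\epsilon)$ for all $\alpha>1$ and all adjacent inputs.

- For $p=2$ this is the definition of $\mathfrak D\epsilon^2$-zCDP [4].
- For $p=1$ it implies pure $\mathfrak D\epsilon$-privacy, by letting $\alpha\to\infty$. Conversely, pure $\mathfrak D\epsilon$-privacy gives $D_\alpha\le\min(\mathfrak D\epsilon,\alpha\mathfrak D^2\epsilon^2/2)$ by [4], which is at most $2\max(\mathfrak D,\mathfrak D^2)\psi$.

**Example 1.** *Above Threshold* [7, 9] perturbs a public threshold and reads noisy query answers until one exceeds it. *Range* [6] perturbs two public thresholds and reads noisy answers until one fails to lie between them. Both are private with Laplace noise. With Gaussian noise they belong to different rows of our table.

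## 3 DiPA

The model is that of [6], with a more general noise distribution.

### 3.1 Syntax

A DiPA $\mathcal A$ has finitely many states, divided into *input* and *non-input* states, and an initial state. It also has a finite output alphabet and $k$ real storage variables. Each state carries rational parameters $(d,\mu,d',\mu')$ with $d,d'>0$. A transition consists of:

- a source and a target state;
- a *guard*, which is a conjunction of literals $\mathsf{insample}\ge x$ and $\mathsf{insample}<x$, with at most one literal for each variable $x$;
- an *output*, which is a letter or one of the real values $\mathsf{insample}$, $\mathsf{insample}'$;
- a set of *assigned* variables.

The empty guard is $\mathsf{true}$, and a transition with any other guard is *guarded*. The variables in a guard are *tested*. Distinct transitions from one state have contradictory guards, and transitions from non-input states have guard $\mathsf{true}$. On every path from the initial state, a variable is assigned before it is tested.

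A *sink* is a state with no outgoing transition. The automaton is *complete* if, at every other state, the disjunction of the outgoing guards is valid. It is *output-distinct* if the transitions from each state have pairwise different outputs, at most one of which is real. In that case the output sequence determines the transitions taken.

We write $d_-$ and $d_+$ for the least and greatest of the parameters $d,d'$, and $\mu_*$ for the greatest of the $|\mu|,|\mu'|$. Unless stated otherwise, $K$ and $c$ are positive constants that depend only on $\mathcal A$ and $p$. They may change between occurrences.

### 3.2 Semantics

Fix $\epsilon>0$, an input $\sigma\in\mathbb R^n$, and independent noise variables $\xi_j,\xi'_j$. Suppose that at step $j$ the state has parameters $(d_j,\mu_j,d'_j,\mu'_j)$. Let $a_j=\sigma_j$ at an input state and $a_j=0$ otherwise. Then $\mathsf{insample}$ and $\mathsf{insample}'$ take the values
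$$X_j=\mu_j+a_j+\frac{\xi_j}{d_j\epsilon},\qquad X'_j=\mu'_j+a_j+\frac{\xi'_j}{d'_j\epsilon}.$$
The automaton takes the enabled transition, emits its output, and stores $X_j$ in the assigned variables. It stops when no transition is enabled or the input is exhausted. Let $P_\sigma$ be the distribution of the output sequence. In [6] a non-input state reads a dummy symbol; ignoring $\sigma_j$ instead gives each path the same probability.

**Definition 1.** The *weight* of $\mathcal A$ is
$$
\mathfrak D(n,\epsilon)=\sup\left\{\frac{D_\alpha(P_\sigma\|P_{\sigma'})}{\psi(\alpha,\epsilon)}\ :\ \alpha>1,\ \ \sigma,\sigma'\text{ adjacent, of length}\le n\right\}.
$$
We write $\eta(n,\epsilon,\delta)$ for the least $\eta\ge0$ such that $\mathcal A$ is $(\eta,\delta)$-differentially private on inputs of length at most $n$.

## 4 Well-formed DiPA and Open Cycles

**Dependency graph of a run.** A *run* $\rho$ is a path of transitions from the initial state. Its *dependency graph* $G_\rho$ [6] has the positions of $\rho$ as vertices. Suppose position $j$ tests $x$, and $i$ is the last earlier position that assigns $x$. The literal $\mathsf{insample}\ge x$ gives an edge $i\to j$, which demands $X_i\le X_j$. The literal $\mathsf{insample}<x$ gives an edge $j\to i$, which demands $X_j<X_i$.

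Compute all samples with the parameters of the states along $\rho$. The automaton follows $\rho$ exactly when all edge demands hold. The run is *feasible* if $G_\rho$ is acyclic. An infeasible run is never followed, since every directed cycle contains a strict demand.

Write $u\prec v$ if there is a nonempty path from $u$ to $v$, and let $\preceq$ be the reflexive closure. We call $u$ and $v$ *comparable* if $u\prec v$ or $v\prec u$. A position is *exposed* if it outputs $\mathsf{insample}$.

**Well-formed DiPA.** A *cycle* in a run is a nonempty segment that begins and ends in the same state. It is *non-leaking* if no variable is both assigned and tested in it.

**Definition 2** ([6]). $\mathcal A$ is *well-formed* if it has no feasible run $\rho$ of the following kinds.

1. *Leaking cycle.* $\rho$ ends with a cycle $C$ in which some variable is both assigned and tested, and $\rho C^m$ is feasible for all $m$.
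2. *Leaking pair.* $\rho$ contains disjoint non-leaking cycles $C_1,C_2$, in either order. The graph $G_\rho$ has a path $k_1,\dots,k_l$ with $k_1$ in $C_1$, $k_l$ in $C_2$, $k_2<k_1$ and $k_{l-1}<k_l$.
3. *Disclosing cycle.* $\rho$ ends with a non-leaking cycle that contains an input position with a real output.
4. *Privacy violating path.* $\rho$ contains a non-leaking cycle $C$, and $G_\rho$ has a path $k_1,\dots,k_l$ of one of two forms. Either $k_1$ is exposed, $k_l$ is in $C$ and $k_{l-1}<k_l$; or $k_l$ is exposed, $k_1$ is in $C$ and $k_2<k_1$.

The *strong feasibility* assumption of [6] requires $\mu_u<\mu_v$ whenever $u\prec v$ are non-input positions of a feasible run. We do not make it.

**Type graph.** A position $j$ of a feasible run is *floored* if $u\preceq j$ for some non-input position $u$. It is *capped* if $j\preceq v$ for some non-input position $v$. At the end of the run, we identify each assigned variable with the last position that assigned it. The *type* of the run records:

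- the final state and the set of variables assigned so far;
- the preorder $\preceq$ on those variables;
- which of them are floored and which are capped.

The last item is what we add to the augmented automaton of [6].

**Proposition 1.** Given the type of a feasible run $\rho$ and a transition $t$, one can decide in polynomial time whether $\rho t$ is a feasible run, and if so compute its type.

The *type graph* $\mathcal T$ has the types of feasible runs as vertices, and one edge for each feasible extension by a transition. Its paths from the type of the empty run correspond bijectively to feasible runs. Let $N=|\mathcal A|\,2^{O(k^2)}$ bound its numbers of vertices and of edges.

**Open cycle.** We can now define the new obstruction.

**Definition 3.** An edge of $\mathcal T$ is *anchored* if its guard contains literals $\mathsf{insample}\ge x$ and $\mathsf{insample}<y$, where $x$ is floored and $y$ is capped in the source type. A simple cycle of $\mathcal T$ is *unguarded* if all its guards are $\mathsf{true}$. It is *anchored* if it contains an anchored edge, and *open* if it is neither unguarded nor anchored.

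An anchored edge requires the current sample to lie between two non-input samples. No choice of input can widen this window.

**Example 2.** Range assigns $x_1$ and $x_2$ at non-input states with means $0$ and $1$, and then loops on $x_1\le\mathsf{insample}<x_2$. Send the other three outcomes of the two comparisons to a sink, with distinct outputs. The resulting automaton is complete. It is not strongly feasible, because of the exit $x_2\le\mathsf{insample}<x_1$.

It has no real outputs and its loop assigns nothing. A leaking pair would need $x_2\preceq x_1$, whereas one traversal of the loop gives $x_1\prec x_2$. So it is well-formed, and its loop is anchored. If either threshold is sampled at an input state instead, the loop becomes open. Above Threshold is also well-formed with an open loop.

**Theorem 2 (Main theorem).** Let $p\ge1$, and let $\mathcal A$ be a complete, output-distinct DiPA.

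**(a)** If $\mathcal A$ is well-formed, and either $p=1$ or $\mathcal A$ has no open cycle, then $\mathfrak D(n,\epsilon)\le K$ for all $n$ and $\epsilon$.

**(b)** If $p>1$ and $\mathcal A$ is well-formed with an open cycle, then $\mathfrak D(n,\epsilon)=\Theta((\log n)^{1-1/p})$ as $n\to\infty$, for every fixed $\epsilon$.

**(c)** If $\mathcal A$ is not well-formed, then $cn\le\mathfrak D(n,\epsilon)\le Kn$ for all $n\ge K$ and all $\epsilon$.

For $p>1$, membership in each of the three cases is PSPACE-complete. The same holds for (a) and (c) when $p=1$. For fixed $k$, the case can be found in polynomial time.

Theorem 2 follows from Theorems 3–6 and 8 below.

## 5 Well-formed DiPA have Small Weight

The upper bounds do not need output distinction.

**Theorem 3.** Let $\mathcal A$ be a complete DiPA. The following hold for all $n\ge1$, $\epsilon>0$ and $\delta\in(0,1)$.

1. $\mathfrak D(n,\epsilon)\le Kn$.
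2. If $\mathcal A$ is well-formed, then
$$\mathfrak D(n,\epsilon)\le K(1+1/\epsilon)(\log 2n)^{1-1/p},\qquad \eta(n,\epsilon,\delta)\le K\epsilon\big(\epsilon+\log^{1/p}(2n/\delta)\big)^{p-1}.$$
3. If $\mathcal A$ is well-formed, and $p=1$ or there is no open cycle, then
$$\mathfrak D(n,\epsilon)\le K,\qquad \eta(n,\epsilon,\delta)\le K\epsilon\big(\epsilon+\log^{1/p}(2/\delta)\big)^{p-1}.$$

*Proof sketch.* A computation of a well-formed automaton can be reproduced on an adjacent input by shifting at most $2N$ noise variables. The shift costs $O(\epsilon(Y+\epsilon)^{p-1})$, where $Y$ is the largest noise drawn outside unguarded cycles. In general $Y$ is at most of order $(\log n)^{1/p}$. In an anchored cycle, the noise drawn before entry bounds the expected time spent inside, and hence the noise drawn inside. An induction over the components of $\mathcal T$ then removes the dependence on $n$. The proof is in Appendix A. ∎

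**Theorem 4.** Well-formedness and the existence of an open cycle are decidable in PSPACE, and in polynomial time for fixed $k$.

The statement about well-formedness is from [6]. See Appendix C.

## 6 DiPA of Small Weight are Well-formed

**Theorem 5.** If an output-distinct DiPA is not well-formed, then $\mathfrak D(n,\epsilon)\ge cn$ for all $n\ge K$ and all $\epsilon>0$.

*Proof sketch.* Pumping gives a run with $m=\Omega(n)$ constraints on disjoint sets of samples. We move the inputs against all these constraints in $M$ unit steps. This lowers the log-probability of the run by an amount of order $m(\epsilon M)^p$, and some single step accounts for at least a $1/M$ share. For large $M$ the means of the non-input states are negligible, which is why strong feasibility is not needed. The proof is in Appendix B.1. ∎

For $p>1$, bounded weight also excludes open cycles.

**Theorem 6.** Let $p>1$, and let $\mathcal A$ be complete, output-distinct and well-formed, with an open cycle. Fix $\epsilon>0$. There are $c_\epsilon,n_\epsilon,\delta_\epsilon>0$ such that, for all $n\ge n_\epsilon$ and $0<\delta\le\delta_\epsilon$,
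$$\mathfrak D(n,\epsilon)\ge c_\epsilon(\log n)^{1-1/p},\qquad \eta(n,\epsilon,\delta)\ge c_\epsilon\big(\log(n/\delta)\big)^{1-1/p}.$$

For fixed $\epsilon$, both bounds match Theorem 3 up to constant factors.

*Proof sketch.* The inputs can make every comparison in an open cycle succeed by an arbitrarily wide margin. We narrow one margin to order $(\log n)^{1/p}$, so that it probably fails within $n$ steps. One input makes failure more likely in even iterations, and an adjacent input makes it more likely in odd ones. The parity of the exit time distinguishes them. The proof is in Appendix B.2. ∎

The privacy definition of [6] compares only events in which the whole input is consumed and each output is a prescribed letter or lies in a prescribed interval. Let $\mathfrak L(n,\epsilon)$ be the supremum of $\log(P_\sigma(E)/P_{\sigma'}(E))$ over such events $E$ with $P_\sigma(E)>0$, and over adjacent inputs of length at most $n$.

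**Corollary 7.** Let $p=1$, and let $\mathcal A$ be any output-distinct DiPA, not necessarily complete or strongly feasible. If $\mathcal A$ is well-formed, then $\mathfrak L(n,\epsilon)\le K\epsilon$ for all $n$ and $\epsilon$. Otherwise $\mathfrak L(n,\epsilon)\ge cn\epsilon$ for all $n\ge K$ and all $\epsilon$.

The first half is the sufficiency theorem of [6]. The second half strengthens its necessity theorem. The proof is in Appendix B.1.

**Theorem 8.** For complete, output-distinct DiPA, each of the following properties is PSPACE-hard: being well-formed; not being well-formed; being well-formed without an open cycle; being well-formed with an open cycle.

The proof is in Appendix C.

## 7 Related Work

**DiP automata and comparison with [6].** The model, dependency graphs, Definition 2 and the preorder in our types come from [5, 6]. So do the pumping of non-leaking cycles, the shifts by $0$ and $\pm1$ in Lemma 11, and the encoding of a tape in the hardness proof. We reprove these steps in the form that we need. The additions are open cycles, the tail bound for anchored cycles, the two lower bounds in their present generality, and the resulting classification. Farzan, Li, Nikolov and Nittoor [10] give coupling-based decision procedures for closely related programs with Laplace noise.

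**Privacy proof construction.** Reproducing an output by shifting noise is the method of randomness alignment [16] and of approximate couplings [2]. Lemma 13 applies it with a random, unbounded cost.

**Gaussian threshold algorithms.** Zhu and Wang [17] bound the Rényi divergence of Gaussian Above Threshold in terms of the stream length or of moments of the stopping time. They obtain a length-independent bound for nonnegative queries, under a condition on the two noise scales. The upper bound of order $\sqrt{\log n}$ for that algorithm follows from their work, and the idea that early stopping can replace a length bound is theirs. Lebensold, Precup and Balle [11] give ex-post guarantees for bounded queries. Our results concern a class of programs and place no bound on the query values.

**Decision procedures.** Barthe et al. [1] decide privacy for a class of Laplace programs with finite input and output domains. Bhusal, Chadha, Sistla and Viswanathan [3] allow Gaussian noise in loop-free programs with finite domains, and decide approximate privacy for all but finitely many $\delta$. These procedures check a given numerical guarantee at a fixed input length. Theorem 2 determines the growth rate over all lengths.

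## 8 Discussion

**Completeness.** The privacy definition of [6] does not examine the event that a computation blocks. Once blocking is observed, it can leak. Here is a variant of the leaking-pair example in [6]. Sample $x_1,x_2$ at non-input states. Loop on $\mathsf{insample}\ge x_1$ until this guard fails. Then loop on $\mathsf{insample}<x_2$, with a single exit guarded by $\mathsf{insample}\ge x_1\wedge\mathsf{insample}\ge x_2$. Give all transitions distinct letters as outputs.

No run has $x_2\preceq x_1$, so this automaton is well-formed. But it blocks in the second loop exactly when $x_2\le\mathsf{insample}<x_1$. Writing that event as a transition creates a leaking pair, so the weight is linear. Completeness therefore cannot simply be deleted from Theorem 2.

**Output distinction.** This assumption is used only in the lower bounds. They fail without it, since an automaton that always continues and always prints the same letter reveals nothing.

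**Orders and constants.** The weight is a supremum over all orders $\alpha$, as pure privacy and zCDP require. Theorem 5 uses large orders and makes no claim about a fixed one. The constants are not optimized, and for $p>1$ the constant in Theorem 2(a) can be very large.

## 9 Conclusions

For complete, output-distinct DiPA, well-formedness separates linear from sublinear privacy cost for every exponent $p\ge1$. For $p>1$, open cycles separate bounded cost from cost $\Theta((\log n)^{1-1/p})$. Both distinctions are PSPACE-complete to decide. We leave open the leading constants, and the classification of automata whose states use different exponents.

## References

[1] G. Barthe, R. Chadha, V. Jagannath, A. P. Sistla, M. Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. LICS 2020.

[2] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu, P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016.

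[3] B. Bhusal, R. Chadha, A. P. Sistla, M. Viswanathan. Approximate algorithms for verifying differential privacy with Gaussian distributions. CCS 2025. arXiv:2509.08804.

[4] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[5] R. Chadha, A. P. Sistla, M. Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. LICS 2021. arXiv:2104.14519.

[6] R. Chadha, A. P. Sistla, M. Viswanathan, B. Bhusal. Deciding differential privacy of online algorithms with multiple variables. CCS 2023. arXiv:2309.06615.

[7] C. Dwork, A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4), 2014.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[9] C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

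[10] A. Farzan, S. Li, A. Nikolov, V. Nittoor. Efficient decision procedures for differential privacy via probabilistic couplings. TPDP 2024.

[11] J. Lebensold, D. Precup, B. Balle. On the privacy of selection mechanisms with Gaussian noise. AISTATS 2024. arXiv:2402.06137.

[12] F. Liu. Generalized Gaussian mechanism for differential privacy. *IEEE Transactions on Knowledge and Data Engineering* 31(4), 2019.

[13] M. Lyu, D. Su, N. Li. Understanding the sparse vector technique for differential privacy. *PVLDB* 10(6), 2017.

[14] I. Mironov. Rényi differential privacy. CSF 2017.

[15] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory* 60(7), 2014.

[16] D. Zhang, D. Kifer. LightDP: towards automating differential privacy proofs. POPL 2017.

[17] Y. Zhu, Y.-X. Wang. Improving sparse vector technique with Rényi differential privacy. NeurIPS 2020.

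## Appendix A. Upper Bounds for Well-formed DiPA

### A.1 The structure of runs

*Proof of Proposition 1.* Suppose $t$ starts in the final state of $\rho$, and let $j$ be the new position. Call a variable $z$ *below* if $z\preceq x$ for some literal $\mathsf{insample}\ge x$ of $t$. Call it *above* if $y\preceq z$ for some literal $\mathsf{insample}<y$ of $t$.

Every new path in the dependency graph passes through $j$. Hence $\rho t$ is feasible exactly when no variable is both below and above. In that case the new relations among the variables and $j$ are those given by "below $\prec j\prec$ above".

Position $j$ is floored exactly when it is a non-input position or some variable below it is floored. If it is, all variables above it become floored. No other variable becomes floored. The rule for capped is dual. Finally, the variables assigned by $t$ are identified with $j$. ∎

Call an edge at position $j$ *backward at $j$* if its other endpoint is earlier, whatever its direction. These are the edges created by the guard at $j$.

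**Lemma 9.** Let $\rho=\rho_1C\rho_2$ be feasible, where $C$ is a non-leaking cycle, and let $m\ge1$. Then $\rho_1C^m\rho_2$ is feasible. Its dependency graph consists of $G_\rho$ together with $m-1$ *twins* of each position $j$ of $C$. The edges at a twin are exactly copies of the edges backward at $j$, and all of them have their other endpoint in $\rho_1$.

*Proof.* Identify the original $C$ with the last copy. Variables tested in $C$ are not assigned in $C$, so the guards in every copy refer to the same positions of $\rho_1$. A value stored in an earlier copy is overwritten before it is tested. This gives the stated graph. Mapping twins to their originals sends edges to edges of $G_\rho$, so the new graph is acyclic. ∎

A *component* is a strongly connected component of $\mathcal T$. A position of a feasible run is *repeated* if its edge of $\mathcal T$ is traversed again later in the run.

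**Lemma 10.** Let $\mathcal A$ be well-formed.

1. No variable is both assigned and tested by edges inside one component. No edge inside a component both reads input and has a real output.
2. A component that contains an edge is a simple cycle.
3. A repeated position is not comparable with any repeated or exposed position.

*Proof.* (1) Take a closed walk $C$ through all edges of the component, and a run $\rho_0$ that reaches its first vertex. Every $\rho_0C^m$ is feasible. As there is no leaking cycle, $C$ is non-leaking. The second claim holds because there is no disclosing cycle.

(2) Suppose two edges inside the component leave the same vertex. Their guards are contradictory, so for some $x$ one contains $\mathsf{insample}<x$ and the other contains $\mathsf{insample}\ge x$. In $\rho_0CC$, let $k_1$ be an occurrence of the first edge in the first copy of $C$. Let $k_3$ be an occurrence of the second edge in the second copy. By (1), both refer to the same assignment $k_2$ of $x$ in $\rho_0$. The path $k_1,k_2,k_3$ gives a leaking pair, a contradiction. So every vertex has out-degree one inside the component.

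(3) Let $j$ be repeated, and let $j'$ be the next traversal of its edge. By (1), $C_j=\rho[j:j']$ is a non-leaking cycle. The variables assigned at $j$ are not tested at positions $j+1,\dots,j'$, and they are assigned again at $j'$. Thus every edge at $j$ is backward at $j$. A path between $j$ and an exposed position would therefore be a privacy violating path.

Now suppose a path joins repeated positions $i<j$, in either direction. Use Lemma 9 to insert an extra copy of $C_i$ just before $i$, and replace the endpoint $i$ of the path by its twin. The inserted copy is disjoint from $C_j$, and the two end edges of the path are backward at the respective endpoints. This is a leaking pair, a contradiction. ∎

### A.2 Shifting the noise

A run that reaches an unguarded cycle of $\mathcal T$ never leaves it, because a transition with guard $\mathsf{true}$ is the only transition from its state. Let $Y$ be the maximum of $|\xi_j|$ and $|\xi'_j|$ over the steps taken before such a cycle is reached. An empty maximum is $0$.

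**Lemma 11.** Let $\mathcal A$ be well-formed, let $\sigma,\sigma'$ be adjacent, and let $\rho$ be a feasible run with $|\rho|\le|\sigma|$. Let $E$ be the event that the automaton follows $\rho$ and that the outputs along $\rho$ lie in a given measurable set. Then
$$\Pr\nolimits_{\sigma'}[E]\ \ge\ \mathbb E_\sigma\big[\mathbf 1_E\,e^{-\Lambda}\big],\qquad\text{where }\Lambda=K\epsilon(Y+\epsilon)^{p-1}.$$

*Proof.* Call a position *free* if it is repeated or its edge lies on an unguarded cycle. Call it *charged* otherwise. Each charged position is the last traversal of its edge, so there are at most $N$ of them.

Positions on an unguarded cycle are isolated in $G_\rho$. By Lemma 10, a free position is therefore not comparable with any free or exposed position. By the same lemma, a free input position has no real output.

Let $\Delta_j=\sigma'_j-\sigma_j$ at input positions and $\Delta_j=0$ elsewhere. For free $j$ put $s_j=\Delta_j$. For charged $j$ put
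$$
s_j=\begin{cases}1&\text{if }u\prec j\text{ for some free }u,\\-1&\text{if }j\prec v\text{ for some free }v,\\0&\text{otherwise.}\end{cases}
$$
The first two cases exclude each other.

Every edge $u\to v$ has $s_u\le s_v$. Indeed, if $u$ is free then $s_v=1$, and if $v$ is free then $s_u=-1$. If both are charged, then $s_u=1$ implies $s_v=1$, and $s_v=-1$ implies $s_u=-1$.

Every exposed position $j$ has $s_j=0$. If it is charged, it is comparable with no free position. If it is free, it is a non-input position.

Put $h_j=d_j\epsilon(s_j-\Delta_j)$. Put $h'_j=-d'_j\epsilon\Delta_j$ if $j$ outputs $\mathsf{insample}'$, and $h'_j=0$ otherwise. Replacing $(\sigma,\xi,\xi')$ by $(\sigma',\xi+h,\xi'+h')$ replaces each $X_j$ by $X_j+s_j$. This preserves all edge demands and all outputs. So the translation by $(h,h')$ maps the noise vectors that realize $E$ on $\sigma$ into those that realize $E$ on $\sigma'$.

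The translation vanishes at free positions. It thus has at most $2N$ nonzero coordinates, each of size at most $2d_+\epsilon$. The noise in each of these coordinates has size at most $Y$. By the mean value theorem, the translation lowers the log-density by at most
$$4Np\,d_+\epsilon\,(Y+2d_+\epsilon)^{p-1}\le\Lambda.$$
Integrating over the noise vectors that realize $E$ on $\sigma$ proves the lemma. ∎

### A.3 Anchored cycles keep the noise small

Let $H\ge0$ be a random variable with $\Pr[H>x]=e^{-x^p}$. Write $\le_{\rm st}$ for stochastic domination.

**Lemma 12.** On every input of length at most $n$, we have $Y\le_{\rm st}(\log2n)^{1/p}+H$. If $\mathcal A$ is well-formed and has no open cycle, then $Y\le_{\rm st}K(1+\epsilon+H)$ on every input.

*Proof.* A union bound gives $\Pr[Y>x]\le2ne^{-x^p}$. The first claim follows from $(a+x)^p\ge a^p+x^p$.

For the second claim, let $Y_i$ be the maximum defining $Y$, restricted to steps taken from the first $i$ components visited. Then $Y_0=0$ and $Y_N=Y$. Define $\beta=d_+(\mu_*+1/d_-)$ and $\gamma=((\beta+1)^p+1)^{1/p}$. We show that
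$$
\Pr[Y_{i+1}>\gamma x]\le\Pr[Y_i>x]+4Ne^{-x^p}\qquad\text{for }x\ge1+\epsilon. \tag{3}
$$

Condition on a history that has just entered its $(i+1)$-st component with $Y_i\le x$. An unguarded cycle contributes nothing to $Y$. From a component with no edges, at most one step is taken. By Lemma 10 and the hypothesis, the only other possibility is an anchored simple cycle.

Fix an anchored edge $t$ of that cycle. To traverse $t$, the current sample must lie between the samples at two non-input positions. Both positions precede the entry into the component. This is because the variables tested by $t$ are not assigned inside the component, and non-input positions created inside it are still isolated, by Lemma 10(1).

Both samples therefore have absolute value at most $\mu_*+x/(d_-\epsilon)$. So the current noise must fall in a previously determined interval of half-length at most
$$d_+(\mu_*\epsilon+x/d_-)\le\beta x.$$
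The noise density is symmetric and unimodal. Hence, whatever the input and the history, each attempt at $t$ fails with probability at least
$$\theta:=T(\beta x)\ge e^{-(\beta+1)^px^p}.$$

A failure ends the stay in the component. The expected number of steps taken from the component is thus at most $N(1+1/\theta)\le2N/\theta$. This bound also covers a component with no edges.

Whether the automaton is in the component at step $j$ is determined before $\xi_j,\xi'_j$ are drawn. So the probability that some noise drawn there exceeds $\gamma x$ in size is at most
$$(2N/\theta)\cdot2e^{-\gamma^px^p}\le4Ne^{-x^p}.$$
This proves (3).

Apply (3) with $x,\gamma x,\dots,\gamma^{N-1}x$ in turn. We get $\Pr[Y>\gamma^Nx]\le4N^2e^{-x^p}$ for $x\ge1+\epsilon$. Consequently $Y\le_{\rm st}\gamma^N\big(1+\epsilon+(\log4N^2)^{1/p}+H\big)$. ∎

### A.4 From shifts to divergences

Fix $\epsilon>0$. Call probability distributions $P,Q$ *$(K_0,r)$-aligned* if the following holds, and also holds with $P$ and $Q$ exchanged. There are jointly distributed $O\sim P$ and $\Lambda\ge0$ such that
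$$
Q(S)\ge\mathbb E\big[\mathbf 1_{O\in S}\,e^{-\Lambda}\big]\ \text{ for all events }S,\qquad \Lambda\le_{\rm st}K_0\epsilon(r+H)^{p-1}.
$$

**Lemma 13.** Let $P,Q$ be $(K_0,r)$-aligned, with $K_0>0$ and $r\ge1$. The following hold, with $K$ depending only on $K_0$ and $p$.

1. $P(S)\le e^\eta Q(S)+\delta$ for all $S$, where $\eta=K_0\epsilon\big(r+\log^{1/p}(1/\delta)\big)^{p-1}$.
2. $D_\alpha(P\|Q)\le K\epsilon(r+\alpha\epsilon)^{p-1}$.
3. If $r=1+\epsilon$, then $D_\alpha(P\|Q)\le K\psi(\alpha,\epsilon)$.

*Proof.* (1) We have $\Pr[\Lambda>\eta]\le\delta$ and $\Pr[O\in S,\ \Lambda\le\eta]\le e^\eta Q(S)$.

For the other parts, note that $P$ and $Q$ have the same null sets. Let $L=\log(dP/dQ)$. The hypothesis gives $e^{-L(O)}\ge\mathbb E[e^{-\Lambda}\mid O]$, so $L(O)\le\mathbb E[\Lambda\mid O]$ by Jensen's inequality. For every nonnegative, nondecreasing convex function $\varphi$, a second use of Jensen's inequality gives
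$$
\mathbb E_P\,\varphi(L)\le\mathbb E\,\varphi\big(K_0\epsilon(r+H)^{p-1}\big). \tag{4}
$$
By symmetry, $\mathbb E_Q\,\varphi(-L)$ satisfies the same bound.

(2) For $a,\theta>0$ we have $aH^{p-1}\le\theta H^p+a^p\theta^{1-p}$, as one sees by comparing $H$ with $a/\theta$. The variable $H^p$ is standard exponential, so $\mathbb Ee^{\theta H^p}=1/(1-\theta)\le e^{2\theta}$ for $\theta\le1/2$. Taking $\theta=\min(a,1/2)$ gives
$$\log\mathbb Ee^{aH^{p-1}}\le3a+2^{p-1}a^p.$$
Put $a=2^{p-1}K_0\alpha\epsilon$, and use $(r+H)^{p-1}\le2^{p-1}(r^{p-1}+H^{p-1})$. By (4),
$$
D_\alpha\le D_{\alpha+1}=\frac1\alpha\log\mathbb E_Pe^{\alpha L}\le\frac{ar^{p-1}+3a+2^{p-1}a^p}{\alpha}\le K\epsilon(r+\alpha\epsilon)^{p-1}.
$$

(3) Observe that
$$
\psi(\alpha,\epsilon)=\epsilon(1+\alpha\epsilon)^{p-1}\cdot\frac{\alpha\epsilon}{1+\alpha\epsilon}. \tag{5}
$$
If $\alpha\epsilon\ge1$, the claim follows from part 2, since $r+\alpha\epsilon\le2(1+\alpha\epsilon)$.

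Suppose $\alpha\epsilon<1$. Then $r\le2$ and $\psi\ge\alpha\epsilon^2/2$. Let $g(x)=e^{\alpha x}-1-\alpha(e^x-1)$, so that $g(0)=0$ and $g'(x)=\alpha(e^{\alpha x}-e^x)$. We have $|g'(x)|\le\alpha(\alpha-1)|x|e^{\alpha x_+}$, where $x_+=\max(x,0)$. Hence
$$g(x)\le\tfrac12\alpha(\alpha-1)x^2e^{\alpha x_+}.$$
Take $\varphi(x)=x_+^2e^{(\alpha-1)x_+}$. Since $\mathbb E_Qe^L=1$, splitting according to the sign of $L$ gives
$$
(\alpha-1)D_\alpha\le\mathbb E_Qe^{\alpha L}-1=\mathbb E_Q\,g(L)\le\tfrac12\alpha(\alpha-1)\big(\mathbb E_P\,\varphi(L)+\mathbb E_Q\,\varphi(-L)\big).
$$
Let $J=K_0(2+H)^{p-1}$. By (4) and $(\alpha-1)\epsilon<1$, we obtain $D_\alpha\le\alpha\epsilon^2\,\mathbb E[J^2e^J]$. The expectation is finite and depends only on $K_0$ and $p$. ∎

*Proof of Theorem 3.* (1) Consider one sample $\mu+a+\xi/(d\epsilon)$. A change of at most $1$ in $a$ is undone by a shift of at most $d\epsilon$ in $\xi$. This lowers the log-density by at most $pd\epsilon(|\xi|+d\epsilon)^{p-1}$, and $|\xi|\le_{\rm st}H$. The two distributions of the sample are therefore $(K,1+\epsilon)$-aligned, and their divergence is at most $K\psi$.

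Now draw the two samples in advance, independently, for every step and every state. The output is a fixed function of these $O(n)$ samples. Additivity and post-processing give the claim.

(2) Since $\mathcal A$ is complete, each computation follows exactly one run that has length $|\sigma|$ or ends earlier in a sink. Summing Lemma 11 over these runs gives
$$P_{\sigma'}(S)\ge\mathbb E_\sigma\big[\mathbf 1_{\text{output}\in S}\,e^{-\Lambda}\big].$$
By Lemma 12, $P_\sigma$ and $P_{\sigma'}$ are $(K,r)$-aligned with $r=1+\epsilon+(\log2n)^{1/p}$. Lemma 13(1) gives the bound on $\eta$. Lemma 13(2) gives
$$D_\alpha\le K\epsilon(1+\alpha\epsilon)^{p-1}(\log2n)^{1-1/p}.$$
Divide by (5), whose last factor is at least $\epsilon/(1+\epsilon)$.

(3) Here the two distributions are $(K,1+\epsilon)$-aligned. For $p=1$ this holds because $\Lambda=K\epsilon$. Otherwise it follows from the second claim of Lemma 12. Apply parts 1 and 3 of Lemma 13. ∎

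## Appendix B. Lower Bounds for Output-distinct DiPA

### B.1 Failure of well-formedness implies linear weight

A *witness of size $m$* in a feasible run is one of the following:

- **(W1)** $m$ disjoint pairs $u\prec v$, each containing an input position;
- **(W2)** $m$ input positions with real outputs;
- **(W3)** $m$ input positions, all comparable with one exposed position $e$.

**Lemma 14.** If $\mathcal A$ is not well-formed, then for every $m\ge1$ some feasible run of length at most $Km$ has a witness of size $m$.

*Proof.* Recall that every guarded position is an input position.

For a leaking cycle, consider $\rho C^{2m}$ and split $C^{2m}$ into $m$ blocks $CC$. Let $x$ be assigned and tested in $C$. A test of $x$ in the second half of a block refers to an assignment in the same block. These $m$ edges give (W1).

For a leaking pair, the conditions $k_2<k_1$ and $k_{l-1}<k_l$ force $l\ge3$, so $k_2\preceq k_{l-1}$. Apply Lemma 9 to both cycles. Each of the $m$ copies of $k_1$ has an edge to $k_2$, and each of the $m$ copies of $k_l$ has an edge from $k_{l-1}$. Pairing the copies gives (W1).

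Applying Lemma 9 to a disclosing cycle gives (W2). Applying it to the cycle of a privacy violating path gives (W3), because the end edge of the path at the cycle is backward and is inherited by all twins. ∎

**Lemma 15.** Let $\mathcal A$ be output-distinct, and put $b_1=(d_-/3)^p$ and $b_2=3d_+^p$. Let $\rho$ be a feasible run with a witness of size $m\ge1$. Let $E$ be the event that the output is that of $\rho$, with all real outputs in $(-1,1)$. For every $\epsilon>0$ and every sufficiently large integer $M$, there are adjacent $\sigma,\sigma'$ of length $|\rho|$ such that
$$
P_\sigma(E)\ge e^{-b_2m(\epsilon M)^p},\qquad \log\frac{P_\sigma(E)}{P_{\sigma'}(E)}\ge b_1m\,\epsilon^pM^{p-1}.
$$

*Proof.* We define $\omega\in\{-1,0,1\}^{|\rho|}$, supported on $m$ input positions.

- For (W1), choose one input position in each pair $u\prec v$. Set $\omega_u=1$ if it is $u$, and $\omega_v=-1$ if it is $v$.
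- For (W2), set $\omega_j=1$ at the $m$ positions.
- For (W3), at each of the $m$ positions set $\omega_j=1$ if $j\prec e$, and $\omega_j=-1$ if $e\prec j$.

Let $\pi(t)=P_{t\omega}(E)$. By output distinction, this is the probability that the samples along $\rho$ meet all edge demands and all output constraints.

Since $G_\rho$ is acyclic, the sample vectors in $(-1,1)^{2|\rho|}$ that meet all edge demands form a set of positive volume. Only $2m$ samples have means that depend on $t$. Bounding the joint density on this set gives
$$\pi(t)\ge c(\rho,\epsilon)\exp\big(-2m(d_+\epsilon(M+\mu_*+1))^p\big)\qquad\text{for }0\le t\le M,$$
with $c(\rho,\epsilon)>0$ independent of $M$. For large $M$ this is at least $e^{-b_2m(\epsilon M)^p}$.

Now take input $M\omega$, and put $x=d_-\epsilon(M-2\mu_*-1)/2$. In (W1), the event $E$ forces $X_u\le X_v$ for each pair, although the mean of $X_u$ exceeds that of $X_v$ by at least $M-2\mu_*$. So one of the two noises has size at least $x$. In (W2) and (W3), $E$ forces a sample at each of the $m$ positions to lie at distance at least $M-\mu_*-1$ from its mean. So its noise has size at least $x$.

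In every case these $m$ requirements involve disjoint sets of noise variables. Hence $\pi(M)\le(2e^{-x^p})^m$. Since $\pi(0)>0$ does not depend on $M$, for large $M$ we have
$$
\sum_{t=0}^{M-1}\log\frac{\pi(t)}{\pi(t+1)}=\log\frac{\pi(0)}{\pi(M)}\ge b_1m(\epsilon M)^p.
$$
Choose $t$ with the largest summand, and take $\sigma=t\omega$ and $\sigma'=(t+1)\omega$. ∎

*Proof of Theorem 5.* Lemma 14 gives a run of length at most $n$ with a witness of size $m=\lfloor n/K\rfloor$. Apply Lemma 15, and then (2) with $\alpha=1+2b_2M/b_1$. This gives
$$D_\alpha(P_\sigma\|P_{\sigma'})\ge\tfrac12b_1m\,\epsilon^pM^{p-1}.$$
For large $M$, (5) gives $\psi(\alpha,\epsilon)\le\epsilon(3b_2\epsilon M/b_1)^{p-1}$. Therefore
$$\mathfrak D(n,\epsilon)\ge\frac{b_1}2\Big(\frac{b_1}{3b_2}\Big)^{p-1}m,$$
and the coefficient does not depend on $\epsilon$. ∎

*Proof of Corollary 7.* Lemmas 11, 14 and 15 do not use completeness. For $p=1$, Lemma 11 has $\Lambda=K\epsilon$, which gives the upper bound. If $\mathcal A$ is not well-formed, Lemmas 14 and 15 give an event of the required form with log-ratio at least $b_1\lfloor n/K\rfloor\epsilon$. ∎

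### B.2 An open cycle implies unbounded weight

*Proof of Theorem 6.* In this proof, constants may also depend on $\epsilon$. Let $C$ be an open cycle of $\mathcal T$, and let $\rho_0$ be a run that reaches its first vertex. By Lemma 10, $C$ is non-leaking. Call a position of $\rho_0C$ *pinned* if it is both floored and capped in that run. All non-input positions are pinned.

*Step 1: no guarded position of $C$ is pinned.* Let $j$ be a guarded position of $C$. It is an input position, and all its edges are backward. If it were pinned, its guard would contain $\mathsf{insample}\ge x$ and $\mathsf{insample}<y$, with $x$ floored and $y$ capped at the end of $\rho_0C$.

The runs $\rho_0C$ and $\rho_0$ have the same type, so $x$ and $y$ have these properties already at the end of $\rho_0$. They keep them throughout $C$, which assigns neither variable. The edge at $j$ would then be anchored, a contradiction. It follows that every edge between two pinned positions lies inside $\rho_0$.

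*Step 2: levels.* Let $\ell=|\rho_0C|$, and choose a topological numbering $r(j)\in\{1,\dots,\ell\}$ of $G_{\rho_0C}$. Define
$$
z_j=\begin{cases}r(j)-\ell-1&\text{if $j$ is not floored},\\0&\text{if $j$ is pinned},\\r(j)&\text{if $j$ is floored but not capped}.\end{cases}
$$
Being floored passes forward along edges, and being capped passes backward. So every edge $u\to v$ has $z_v\ge z_u+1$, unless both its ends are pinned.

*Step 3: the inputs.* Fix a guarded position $g$ of $C$. We may assume that its guard contains a literal $\mathsf{insample}<y$. Otherwise the argument below applies with all signs and edge directions reversed, since the noise is symmetric and ties have probability zero. Let $z_*$ be the least level of an out-neighbor of $g$, and let $\lambda=d_g\epsilon$.

Consider the run $\rho_0C^{2m}$. Its dependency graph is given by Lemma 9, and we give each twin the level of its original. The inputs depend on parameters $M$ and $R$.

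- For $1\le i\le2m$, the $i$-th copy of $g$ receives $Rz_*-\mu_g-M+e_i$, where $e_i\in\{0,1\}$.
- Every other position $j$ receives $Rz_j$.

Non-input positions have level $0$, so in the second case $X_j$ always has mean $\mu_j+Rz_j$. In $\sigma$, take $e_i=1$ exactly for even $i$. In $\sigma'$, take $e_i=1$ exactly for odd $i$. These inputs are adjacent.

Let $E$ be the event that the automaton follows $\rho_0C^{2m}$ up to an even-numbered copy of $g$, and takes a different transition there. By output distinction, $E$ is determined by the output.

*Step 4: the limit $R\to\infty$.* Let $F$ be the event that the demands of all edges between pinned positions hold. Put
$$W=\min\big\{\mu_v+\xi_v/(d_v\epsilon)\ :\ g\to v,\ z_v=z_*\big\}.$$
The pair $(F,W)$ depends only on the noise in $\rho_0$, and not on $R$, $M$, $m$ or the $e_i$. Acyclicity gives $\Pr[F]>0$. Fix $w_0>0$ such that $c_0:=\Pr[F,\ |W|\le w_0]$ is positive.

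Let $\zeta_i$ be the noise at the $i$-th copy of $g$. Say that copy $i$ *fails* if
$$\zeta_i\ge\lambda(M+W-e_i).$$
This says exactly that one of its edges to a position of level $z_*$ is violated.

Consider any edge other than these and the edges between pinned positions. By Step 2, its two means are in the demanded order, and their distance tends to infinity with $R$. So, for fixed $M$ and $m$, the probability of $E$ on either input tends to
$$\Pr[\,F\text{ holds, some copy fails, and the first failing copy is even}\,]. \tag{6}$$

*Step 5: estimating (6).* Condition on the noise in $\rho_0$, with $W=w$ and $M+w\ge1$. The copies fail independently. Copy $i$ fails with probability $\kappa_{e_i}$, where
$$\kappa_e=\tfrac12T\big(\lambda(M+w-e)\big),\qquad\kappa_0\le\kappa_1\le\tfrac12.$$
Let $\nu=(1-\kappa_0)(1-\kappa_1)$, so that $\kappa_1\le1-\nu\le2\kappa_1$. Take $M$ large and
$$m=\big\lceil2/T(\lambda(M+w_0))\big\rceil.$$

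On $\sigma$, suppose $|w|\le w_0$. Then $m\kappa_1\ge1$, and a first failure occurs at an even copy with probability
$$(1-\kappa_0)\kappa_1\frac{1-\nu^m}{1-\nu}\ge\frac{1-e^{-1}}4>\frac17.$$
So (6) is at least $c_0/7$ for $\sigma$.

On $\sigma'$, the corresponding probability is at most
$$\frac{\kappa_0}{1-\nu}\le\frac{\kappa_0}{\kappa_1}\le\exp\big(-\lambda^p(M+w-1)^{p-1}\big),$$
by (1). Also $\Pr[W<-M/2]\le e^{-cM^p}$ for large $M$, by (1) and a union bound. Since $p>1$, it follows that (6) is at most $e^{-cM^{p-1}}$ for $\sigma'$ and large $M$.

By (1), $m\le e^{KM^p}$. For large $n$, the choice $M=c(\log n)^{1/p}$ with a small enough $c$ therefore keeps the run length at most $n$. Taking $R$ large but finite, we obtain adjacent inputs of length at most $n$ with
$$
P_\sigma(E)\ge c_0/8,\qquad P_{\sigma'}(E)\le2\exp\big(-c(\log n)^{1-1/p}\big). \tag{7}
$$

*Step 6: conclusion.* Inequality (2) with $\alpha=2$ turns (7) into the stated bound on $\mathfrak D(n,\epsilon)$. For $\delta\le c_0/16$ and large $n$, (7) also gives $\eta(n,\epsilon,\delta)\ge c(\log n)^{1-1/p}$.

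For the dependence on $\delta$, note that an edge at $g$ is a witness of size $1$ in $\rho_0C$. For small $\delta$, apply Lemma 15 with the largest integer $M$ such that $e^{-b_2(\epsilon M)^p}\ge2\delta$. The event in that lemma then has probability at least $2\delta$ on the first input. So for $n\ge\ell$,
$$\eta(n,\epsilon,\delta)\ge b_1\epsilon^pM^{p-1}-\log2\ge c\big(\log(1/\delta)\big)^{1-1/p}.$$
The larger of the two bounds on $\eta$ is at least a constant times $(\log(n/\delta))^{1-1/p}$. ∎

## Appendix C. PSPACE-completeness of the Classification

*Proof of Theorem 4.* Well-formedness is decidable in PSPACE, and in polynomial time for fixed $k$, by [6, Section 5 and Appendix A]. Neither Definition 2 nor that algorithm involves the means, so strong feasibility plays no part.

An open cycle exists exactly when $\mathcal T$ has a closed walk with a guarded edge and no anchored edge. Indeed, the guarded edge of such a walk lies on a simple cycle made of edges of the walk.

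Types have polynomial size. By Proposition 1, we can guess a path to a type, and then such a walk, one edge at a time in polynomial space. Savitch's theorem gives membership in PSPACE. For fixed $k$, the graph $\mathcal T$ has polynomial size and can be searched directly. ∎

*Proof of Theorem 8.* We adapt the tape encoding of [6]. Fix a deterministic Turing machine with a binary tape that always halts and decides a PSPACE-complete language in polynomial space. Given an input with space bound $s$, we build an automaton with variables $z,x_1,\dots,x_s,y$. All its states are input states with parameters $(1,0,1,0)$. Its finite control records the machine state and the head position.

The first transition has guard $\mathsf{true}$ and assigns $z$. The automaton then writes the initial tape and simulates the machine, using two operations.

- To write $0$ in cell $i$, it assigns $x_i$ under the guard $\mathsf{insample}<z$. To write $1$, it uses the guard $\mathsf{insample}\ge z$.
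- To read cell $i$, it branches on $x_i\le\mathsf{insample}<z$, meaning $0$, and on $z\le\mathsf{insample}<x_i$, meaning $1$.

Each remaining outcome of these comparisons has its own transition to a sink. Transitions from the same state output different letters. On rejection, the automaton moves to the sink.

Reading the wrong bit creates a cycle in the dependency graph. The correct simulation is feasible. To see this, give the position that assigns $z$ the value $0$. Give writes of $0$, reads of $0$, reads of $1$ and writes of $1$ the values $-2,-1,1,2$, respectively. All edge demands then hold strictly. So the simulation has bounded length on every feasible run, and it can reach the accepting state exactly when the machine accepts.

We attach one of two endings to the accepting state.

1. A self-loop with guard $\mathsf{true}$ that outputs $\mathsf{insample}$.
2. A transition with guard $\mathsf{true}$ that assigns $y$, followed by a loop on $\mathsf{insample}<y$. The loop exits to the sink on $\mathsf{insample}\ge y$, with a different output letter.

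Both automata are complete and output-distinct, and can be built in polynomial time.

If the machine rejects, feasible runs have bounded length. Both automata are then well-formed by Lemma 14, and their type graphs have no cycles.

If the machine accepts, the first automaton has a disclosing cycle. In the second, the positions of the ending are not comparable with earlier positions. Every comparable pair in the ending contains the assignment of $y$ or the exit position, and there are no real outputs. Witnesses therefore have bounded size, and the automaton is well-formed by Lemma 14. Its final loop is open.

The first ending thus reduces acceptance to non-well-formedness. It also reduces rejection to well-formedness, and to well-formedness without an open cycle. The second ending reduces acceptance to well-formedness with an open cycle. Since PSPACE is closed under complement, all four properties are PSPACE-hard. ∎
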